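# A Short Convergence Proof for the Value Function Based Difference-of-Convex Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value function based difference-of-convex algorithm with inexactness (VF-iDCA) of Gao et al. (2022) selects hyperparameters through bilevel programs whose lower level need be neither smooth nor strongly convex. Its main guarantee is that the whole sequence of iterates converges to a stationary solution when a merit function has the Kurdyka-Łojasiewicz (KL) property. We give a short, self-contained proof of this theorem. One inequality supplies the decrease of the merit function, a bound on its subgradients and the stationarity of accumulation points. We then apply the KL inequality at shifted points, where it telescopes directly. Only textbook convex analysis is used, and the argument also admits less accurate subproblem solutions.

## 1. Introduction

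The regularization weights of a learning model are commonly chosen to make its validation error small. This leads to the bilevel program (BLP)

$$
\min_{x\in\mathbb R^n,\ \lambda\in\mathbb R^J_+} L(x)\quad\text{s.t.}\quad x\in\arg\min_{x'}\Big\{l(x')+\sum_{i=1}^J\lambda_iP_i(x')\Big\}. \tag{1}
$$

The losses $L,l:\mathbb R^n\to\mathbb R$ and the regularizers $P_i:\mathbb R^n\to\mathbb R_+$ are convex and may be nonsmooth.

Gao et al. (2022) move the regularizers of the lower-level (LL) problem into constraints and solve the resulting difference-of-convex (DC) program by VF-iDCA. Their main result, Theorem 3.3 there, gives convergence of the iterates to a Karush-Kuhn-Tucker (KKT) point. This paper gives a simpler proof of that result.

### 1.1. Related Work

The original proof has three layers. It takes a decrease estimate and the stationarity of accumulation points from Ye et al. (2023). It next computes the partial subdifferentials of a merit function built from a conjugate, an idea it draws from Liu et al. (2019). Finally, it applies the uniformized KL property of Bolte et al. (2014) and sums a recursion in three consecutive step lengths. Gao et al. (2023) and Xie et al. (2026) follow the same plan for related algorithms.

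Abstract KL theorems can take over the last layer of such a proof (Attouch et al., 2013; Ochs, 2019; Bonettini et al., 2023; Xu et al., 2026). Their hypotheses still have to be verified, and the summation moves into the proof of the cited theorem.

We borrow several ideas from this literature. Direct telescoping is Łojasiewicz's argument for gradient flows, which Absil et al. (2005) carried over to descent methods. Adding past squared steps to a Lyapunov function is familiar from inertial methods (Liang et al., 2016). A free quadratic term that adjusts the value of a merit function appears in Bonettini et al. (2023) and in earlier work described there. Our final compactness step is the one behind the uniformization lemma of Bolte et al. (2014), applied here to sums. We handle the penalty update as Ye et al. (2023) do.

### 1.2. Our Motivations and Contributions

Write $\Delta_k$ for the length of the $k$th step. At the points used in the original proof, the merit function has a subgradient of size $O(\Delta_k+\Delta_{k-1})$, while its next decrease is bounded below by a multiple of $\Delta_{k+1}^2$. The recursion is needed because these quantities do not match.

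However, the KL inequality holds on a whole neighborhood, and one argument of the merit function occurs only in a squared distance. We choose that argument so that a single number controls both quantities. Our contributions are the following.

- We derive a quadratic minorant of the merit function from the subproblem's Lagrangian inequality. This replaces all subdifferential calculus for the merit function.
- We prove the theorem at full strength, with no recursion and without citing any convergence or uniformization result.
- We show that the constant $\sqrt2/2$ in the inexactness test may be any number below $1$.

**Table 1.** Comparison of the two proofs.

| Step | Gao et al. (2022) | This paper |
|---|---|---|
| Decrease | Lemma 1 of Ye et al. and conjugacy | Evaluate the minorant |
| Subgradient bound | Three subdifferential formulas and a product formula | Differentiate the minorant |
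| KKT conditions | Theorem 1 of Ye et al. | Take limits in the inequality behind the minorant |
| Finite length | Uniformized KL property and a recursion | Telescope and take a finite cover |

## 2. The Value Function Based Difference-of-Convex Algorithm

### 2.1. Single-level DC Reformulation

Let $P=(P_1,\dots,P_J)$, $z=(x,r)$ and $\Sigma=\mathbb R^n\times\mathbb R^J_+$. The LL value function is

$$
v(r):=\inf\{l(x): P(x)\le r\},\qquad \inf\emptyset:=+\infty,
$$

and VF-iDCA addresses the problem

$$
\min_{z\in\Sigma}\ L(x)\quad\text{s.t.}\quad l(x)-v(r)\le0,\quad P(x)\le r. \tag{2}
$$

We keep the standing assumptions of Gao et al. (2022): $v$ is finite on $\mathbb R^J_{>0}$, and the LL solutions and multipliers requested below exist. As a partial infimum of a jointly convex function, $v$ is convex. It is therefore continuous on $\mathbb R^J_{>0}$.

### 2.2. Algorithm

Fix $\rho,c_\alpha,\delta_\alpha,\alpha_0>0$ and $z^{-1},z^0\in\Sigma$, and put $\Delta_k:=\|z^k-z^{k-1}\|$. Iteration $k=0,1,\dots$ has three steps.

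**Step 1.** Find a solution $\tilde x^k$ of the problem defining $v(r^k)$ and a multiplier $\gamma^k\in\mathbb R^J_+$ with

$$
0\in\partial l(\tilde x^k)+\sum_i\gamma_i^k\partial P_i(\tilde x^k),\qquad\langle\gamma^k,P(\tilde x^k)-r^k\rangle=0. \tag{3}
$$

**Step 2.** Define

$$
\begin{aligned}
V_k(z)&:=l(x)-v(r^k)+\langle\gamma^k,r-r^k\rangle,\\
g_k(z)&:=\max_i\{0,\,V_k(z),\,P_i(x)-r_i\},\\
\phi_k(z)&:=L(x)+\alpha_kg_k(z)+\tfrac\rho2\|z-z^k\|^2.
\end{aligned}
$$

With $\mathcal N_\Sigma$ denoting the normal cone, find $z^{k+1}\in\Sigma$ such that

$$
\operatorname{dist}\big(0,\partial\phi_k(z^{k+1})+\mathcal N_\Sigma(z^{k+1})\big)\le\tfrac{\sqrt2}{2}\rho\Delta_k. \tag{4}
$$

**Step 3.** Let $t^{k+1}:=g_k(z^{k+1})$. Set $\alpha_{k+1}=\alpha_k+\delta_\alpha$ if

$$
\alpha_k\Delta_{k+1}<c_\alpha\quad\text{and}\quad\Delta_{k+1}<c_\alpha t^{k+1}, \tag{5}
$$

and $\alpha_{k+1}=\alpha_k$ otherwise.

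Condition (5) is the original test $\max\{\alpha_k,1/t^{k+1}\}<c_\alpha/\Delta_{k+1}$ with denominators cleared. We omit the stopping test because the theorem concerns the infinite sequence.

## 3. Theoretical Investigations

The theorem involves the following two notions.

**Definition 3.1.** A feasible point $(\bar x,\bar r)$ of (2) is a *KKT stationary solution* if, for some $\eta\ge0$ and $\lambda\in\mathbb R^J_+$,

$$
\begin{gathered}
0\in\partial L(\bar x)+\eta\,\partial l(\bar x)+\sum_i\lambda_i\partial P_i(\bar x),\\
\lambda\in-\eta\,\partial v(\bar r)+\mathcal N_{\mathbb R^J_+}(\bar r),\qquad\lambda_i(P_i(\bar x)-\bar r_i)=0\ \text{ for all } i.
\end{gathered}
$$

**Definition 3.2.** A proper lower semicontinuous function $\sigma$ is a *KL function* if the following holds at each $\bar w$ with $\partial\sigma(\bar w)\ne\emptyset$. There are $\varepsilon>0$, an open neighborhood $U$ of $\bar w$ and a continuous concave $\varphi:[0,\varepsilon)\to\mathbb R_+$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\varepsilon)$, such that

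$$
\varphi'\big(\sigma(w)-\sigma(\bar w)\big)\operatorname{dist}(0,\partial\sigma(w))\ge1
$$

whenever $w\in U$ and $0<\sigma(w)-\sigma(\bar w)<\varepsilon$.

Here $\partial\sigma$ may be the limiting or the Fréchet subdifferential. We need only one property, which is immediate from their definitions: for a differentiable function $Q$,

$$
Q\le\sigma\ \text{ and }\ Q(w)=\sigma(w)\quad\Longrightarrow\quad\nabla Q(w)\in\partial\sigma(w). \tag{6}
$$

The merit function of Gao et al. (2022) is

$$
\begin{aligned}
E_\alpha(z,y,\gamma)&:=G_\alpha(z,\gamma)+\tfrac\rho4\|z-y\|^2,\\
G_\alpha(z,\gamma)&:=L(x)+\delta_\Sigma(z)+\alpha\max_i\{0,\ l(x)+\langle\gamma,r\rangle+v^*(-\gamma),\ P_i(x)-r_i\},
\end{aligned}
$$

where $\delta_\Sigma$ is the indicator function of $\Sigma$ and $v^*(\xi):=\sup_r\{\langle\xi,r\rangle-v(r)\}$. The definition of $v^*$ gives

$$
v^*(-\gamma)\ge-\langle\gamma,r\rangle-v(r),\quad\text{with equality if }-\gamma\in\partial v(r). \tag{7}
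$$

**Assumption 3.1.** The sequences $\{z^k\}$ and $\{\alpha_k\}$ are bounded, and there is $\delta>0$ with $r_i^k\ge\delta$ for all $k$ and $i$.

This assumption is in force from now on. It allows only finitely many increases of $\alpha_k$. After discarding finitely many iterations, we may take $\alpha_k=\alpha$ for all $k$. We write $E=E_\alpha$, $G=G_\alpha$ and

$$
F_k:=L(x^k)+\alpha t^k\qquad(k\ge1).
$$

All proofs are in Appendix A.

### 3.1. A Quadratic Minorant

We start with a classical fact about LL multipliers.

**Lemma 3.1.** *For every $k$ we have $-\gamma^k\in\partial v(r^k)$, and $\{\gamma^k\}$ is bounded.*

The next lemma contains everything we use about Step 2.

**Lemma 3.2.** *For every $k$ there are $\eta_k\ge0$ and $\lambda^k\in\mathbb R^J_+$ with $\eta_k+\sum_i\lambda_i^k\le\alpha$, and a vector $u^k$ with*

$$
\|u^k+\rho(z^{k+1}-z^k)\|\le\tfrac{\sqrt2}{2}\rho\Delta_k, \tag{8}
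$$

*such that, for all $z\in\Sigma$,*

$$
L(x)+\eta_kV_k(z)+\langle\lambda^k,P(x)-r\rangle\ \ge\ F_{k+1}+\langle u^k,z-z^{k+1}\rangle. \tag{9}
$$

*Consequently, for all $(z,\gamma)$,*

$$
G(z,\gamma)\ \ge\ F_{k+1}+\langle u^k,z-z^{k+1}\rangle+\eta_k\langle\gamma-\gamma^k,r-r^k\rangle, \tag{10}
$$

*and both sides equal $F_{k+1}$ at $(z^{k+1},\gamma^k)$.*

### 3.2. Sequential Convergence to a Stationary Solution

The original proof evaluates $E$ at $(z^k,z^{k-1},\gamma^{k-1})$. We change the middle argument. Fix any unit vector $d\in\mathbb R^{n+J}$ and, for $k\ge1$, set

$$
s_k:=\sqrt{2\Delta_k^2+\tfrac12\Delta_{k-1}^2},\qquad w^k:=(z^k,\ z^k+s_kd,\ \gamma^{k-1}).
$$

Then $E(w^k)=F_k+\frac\rho4s_k^2$, and the same number $s_k$ appears in both of the following estimates.

**Lemma 3.3.** *For $k\ge1$,*

$$
E(w^k)-E(w^{k+1})\ge\tfrac{\rho}{16}s_k^2,\qquad\operatorname{dist}(0,\partial E(w^k))\le(3\rho+\alpha)s_k. \tag{11}
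$$

Taking limits in Lemma 3.2 identifies the accumulation points.

**Lemma 3.4.** *The sequence $\{w^k\}$ is bounded, and $E(w^k)$ decreases to a finite limit $\bar E$. Every accumulation point has the form $\bar w=(\bar z,\bar z,\bar\gamma)$, where $\bar z$ is a KKT stationary solution of (2), $E(\bar w)=\bar E$ and $0\in\partial E(\bar w)$.*

These two lemmas give the main result.

**Theorem 3.1** (Gao et al., 2022, Theorem 3.3). *Let Assumption 3.1 hold, and suppose that $E_\alpha$ is a KL function, where $\alpha$ is the final penalty parameter. Then $\sum_k\|z^{k+1}-z^k\|<\infty$, and $\{z^k\}$ converges to a KKT stationary solution of (2).*

**Remark.** The original statement also assumes that $L$ is bounded below. We only need a lower bound along $\{x^k\}$, which continuity provides.

### 3.3. Validity in Applications

For semi-algebraic data, the KL hypothesis holds automatically.

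**Corollary 3.1** (Gao et al., 2022, Theorem 3.4). *If $L$, $l$ and $P$ are semi-algebraic and Assumption 3.1 holds, then $\{z^k\}$ converges to a KKT stationary solution of (2).*

## 4. Extension to Looser Tolerances

Since we are free to choose $s_k$, the coefficient $\rho/4$ in the merit function does not restrict the accuracy of the subproblem solver.

**Proposition 4.1.** *Theorem 3.1 remains true, with the same $E_\alpha$, when $\sqrt2/2$ in (4) is replaced by any $\theta\in[0,1)$.*

## 5. Conclusion

The convergence of VF-iDCA follows from the Lagrangian inequality of its subproblem and a suitable choice of points at which to apply the KL property. The same argument covers every relative tolerance below one. As in the original theorem, boundedness of the penalty parameters remains an assumption.

## A. Detailed Proofs

We use two standard rules for finite convex functions (Hiriart-Urruty and Lemaréchal, 2001, Section D.4). The subdifferential of a nonnegative linear combination is the same combination of the subdifferentials. A subgradient of a finite maximum is a convex combination of subgradients of the functions attaining that maximum.

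### A.1. Proof of Lemma 3.1

By (3), $\tilde x^k$ minimizes $l+\langle\gamma^k,P-r^k\rangle$, and the minimum is $v(r^k)$. Since $\gamma^k\ge0$, every $x$ with $P(x)\le r$ satisfies $l(x)+\langle\gamma^k,r-r^k\rangle\ge v(r^k)$. Taking the infimum over such $x$ gives

$$
v(r)\ge v(r^k)-\langle\gamma^k,r-r^k\rangle\quad\text{for all } r, \tag{12}
$$

which is the first claim. For $r=(\delta/2,\dots,\delta/2)$, it yields $\frac\delta2\|\gamma^k\|_1\le v(r)-v(r^k)$. The right side is bounded because $\{r^k\}$ lies in a compact subset of $\mathbb R^J_{>0}$. ∎

### A.2. Proof of Lemma 3.2

The set in (4) is closed, so the distance is attained. Hence some $u^k\in\partial(L+\alpha g_k)(z^{k+1})+\mathcal N_\Sigma(z^{k+1})$ satisfies (8).

The maximum rule distributes a total weight $\alpha$ among those of the functions $0$, $V_k$ and $P_i-r_i$ that equal $t^{k+1}$ at $z^{k+1}$. Let $\eta_k$ be the weight of $V_k$ and $\lambda_i^k$ that of $P_i-r_i$. The left side of (9) is then a convex function $\Lambda$ with

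$$
\Lambda(z^{k+1})=F_{k+1},\qquad u^k\in\partial\Lambda(z^{k+1})+\mathcal N_\Sigma(z^{k+1}).
$$

The subgradient inequality gives (9).

Next, (7) at $r^k$ gives

$$
l(x)+\langle\gamma,r\rangle+v^*(-\gamma)\ge V_k(z)+\langle\gamma-\gamma^k,r-r^k\rangle.
$$

By Lemma 3.1, equality holds for $\gamma=\gamma^k$, so $G(z^{k+1},\gamma^k)=F_{k+1}$. A maximum dominates every convex combination of its entries, so for $z\in\Sigma$,

$$
G(z,\gamma)\ge\Lambda(z)+\eta_k\langle\gamma-\gamma^k,r-r^k\rangle.
$$

With (9), this proves (10) for $z\in\Sigma$. For other $z$, we have $G=+\infty$. ∎

### A.3. Proof of Lemma 3.3

Evaluate (10) at $(z^k,\gamma^{k-1})$. The left side is $F_k$ and the bilinear term vanishes. By (8),

$$
F_k-F_{k+1}\ge\rho\Delta_{k+1}^2-\tfrac{\sqrt2}{2}\rho\Delta_k\Delta_{k+1}\ge\tfrac\rho2\Delta_{k+1}^2-\tfrac\rho4\Delta_k^2.
$$

Since $E(w^k)=F_k+\frac\rho2\Delta_k^2+\frac\rho8\Delta_{k-1}^2$, it follows that

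$$
E(w^k)-E(w^{k+1})\ge\tfrac\rho8\big(\Delta_k^2+\Delta_{k-1}^2\big)\ge\tfrac\rho{16}s_k^2.
$$

Now add $\frac\rho4\|z-y\|^2$ to both sides of (10), taken with index $k-1$. This gives a quadratic minorant of $E$ that agrees with $E$ at $w^k$. By (6),

$$
\Big(u^{k-1}-\tfrac\rho2s_kd,\ \ \tfrac\rho2s_kd,\ \ \eta_{k-1}(r^k-r^{k-1})\Big)\in\partial E(w^k).
$$

Both $\Delta_k$ and $\frac{\sqrt2}{2}\Delta_{k-1}$ are at most $s_k$, so (8) gives $\|u^{k-1}\|\le2\rho s_k$. The displayed vector therefore has norm at most $(3\rho+\alpha)s_k$. ∎

### A.4. Proof of Lemma 3.4

The sequence $\{w^k\}$ is bounded by Assumption 3.1 and Lemma 3.1. The values $E(w^k)\ge L(x^k)$ are bounded below. By (11), they decrease to a finite $\bar E$ and $s_k\to0$. Thus $\Delta_k\to0$ and $u^k\to0$.

Test (5) always fails, and its first inequality holds for large $k$. Hence $c_\alpha t^k\le\Delta_k$ for large $k$, so $t^k\to0$. It follows that $F_k$ and $L(x^k)$ both tend to $\bar E$.

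Given an accumulation point $\bar w$, choose a subsequence along which $w^{k+1}\to\bar w$ and $(\eta_k,\lambda^k)\to(\eta,\lambda)$. Then $\bar w=(\bar z,\bar z,\bar\gamma)$, with $\bar r\in\mathbb R^J_{>0}$ and $L(\bar x)=\bar E$. Along this subsequence, $z^k\to\bar z$, $\gamma^k\to\bar\gamma$ and $v(r^k)\to v(\bar r)$.

Passing to the limit in (12) gives $-\bar\gamma\in\partial v(\bar r)$, and $g_k(z^{k+1})=t^{k+1}\to0$ shows that $\bar z$ is feasible for (2). By (7), $E(\bar w)=L(\bar x)=\bar E$. The limit of (10) gives $E\ge\bar E+\eta\langle\gamma-\bar\gamma,r-\bar r\rangle$, so $0\in\partial E(\bar w)$ by (6).

Finally, the limit of (9) is

$$
L(x)+\eta\big(l(x)-v(\bar r)+\langle\bar\gamma,r-\bar r\rangle\big)+\langle\lambda,P(x)-r\rangle\ge L(\bar x)\qquad(z\in\Sigma).
$$

At $z=\bar z$, the nonpositive terms $\eta(l(\bar x)-v(\bar r))$ and $\lambda_i(P_i(\bar x)-\bar r_i)$ have a nonnegative sum, so they all vanish. This proves complementarity and shows that $\bar z$ minimizes the left side over $\Sigma$. Optimality in $x$ is the first inclusion of Definition 3.1. Optimality in $r$ reads $\lambda\in\eta\bar\gamma+\mathcal N_{\mathbb R^J_+}(\bar r)$, which gives the second. ∎

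### A.5. Proof of Theorem 3.1

We claim that every point $\bar w$ has an open neighborhood $U$ with

$$
\sum_{k:\,w^k\in U}s_k<\infty. \tag{13}
$$

If $\bar w$ is not an accumulation point, take a neighborhood that is visited only finitely often.

Otherwise, Lemma 3.4 allows us to take $U,\varepsilon,\varphi$ from Definition 3.2, and $a_k:=E(w^k)-E(\bar w)$ decreases to $0$. Choose $k_0$ with $a_{k_0}<\varepsilon$. If $k\ge k_0$, $w^k\in U$ and $s_k>0$, then $0\le a_{k+1}<a_k<\varepsilon$, so the KL inequality applies at $w^k$. Together with concavity and (11), it gives

$$
\varphi(a_k)-\varphi(a_{k+1})\ \ge\ \varphi'(a_k)(a_k-a_{k+1})\ \ge\ \frac{\rho}{16(3\rho+\alpha)}\,s_k.
$$

The differences on the left are nonnegative for all $k\ge k_0$, and their sum is at most $\varphi(a_{k_0})$. This proves (13).

Finitely many such neighborhoods cover a closed ball containing $\{w^k\}$. Hence $\sum_{k\ge1}\Delta_k\le\sum_{k\ge1}s_k<\infty$, and $\{z^k\}$ converges. Its limit is the first component of an accumulation point of $\{w^k\}$, so it is a KKT stationary solution by Lemma 3.4. ∎

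### A.6. Proof of Corollary 3.1

By the Tarski-Seidenberg theorem, partial infima and suprema of semi-algebraic functions are semi-algebraic. Thus $v$, $v^*$ and $E$ are semi-algebraic. The conjugate $v^*$ is lower semicontinuous and never $-\infty$, and $E(w^1)$ is finite, so $E$ is proper and lower semicontinuous. Every proper lower semicontinuous semi-algebraic function is a KL function (Bolte et al., 2007; 2014). Theorem 3.1 now applies. ∎

### A.7. Proof of Proposition 4.1

Lemma 3.2 holds with $\theta\rho\Delta_k$ on the right of (8). Define $w^k$ using $s_k^2:=2\Delta_k^2+(1-\theta^2)\Delta_{k-1}^2$. As in Section A.3, we have $F_k-F_{k+1}\ge\frac\rho2(\Delta_{k+1}^2-\theta^2\Delta_k^2)$, and hence

$$
E(w^k)-E(w^{k+1})\ge\tfrac{\rho(1-\theta^2)}4\big(\Delta_k^2+\Delta_{k-1}^2\big)\ge\tfrac{\rho(1-\theta^2)}8s_k^2.
$$

Moreover, $\|u^{k-1}\|\le\rho\big(1+\theta/\sqrt{1-\theta^2}\big)s_k$. So (11) holds with different positive constants, and the arguments of Sections A.4 and A.5 do not depend on their values. ∎
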